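# Near-Optimal Exploration with Rich Observations via Latent State Co-Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exploration in block MDPs with $M$ latent states per level, $K$ actions and horizon $H$. The learner has a realizable decoder class $\mathcal F$ and no model of the emissions. We give an oracle-efficient algorithm that finds an $\epsilon$-policy cover of size at most $MH$ from $\tilde O\big(MKH^2(\log|\mathcal F|+M^2K)/\epsilon^2\big)$ episodes, with no separability or reachability assumption. A lower bound shows that this is optimal up to logarithmic factors whenever $\log|\mathcal F|=\tilde\Omega(M^2K)$. The main step is to show that co-clustering observed transitions has the guarantees of maximum likelihood, although no emission is ever estimated. For separable block MDPs, with the assumptions and oracle of Du et al. (2019), we reduce the leading term further, to the tabular rate $\tilde O(MKH/\epsilon^2)$.

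## 1 Introduction

This paper concerns reinforcement learning in block Markov decision processes (BMDPs), in which a few hidden states generate arbitrarily complex observations. Du et al. (2019) asked for a small set of policies that reaches every hidden state with nearly the largest possible probability. Their main theorem obtains such an $\epsilon$-policy cover, of size at most $MH$, from

$$
\tilde O\left(\frac{M^2KH^3}{\mu_{\min}\epsilon^2}+\frac{M^4K^4H^2\log|\mathcal G|}{\mu_{\min}^3\gamma^2\epsilon}\right)\tag{1}
$$

episodes. Here $\gamma$ is a separability margin, $\mu_{\min}$ is a reachability parameter, and $\mathcal G$ is a regression class. When $\mathcal G$ is built from a decoder class $\mathcal F$, its metric entropy is $\tilde O(\log|\mathcal F|+M^2K)$. The theorem requires $\epsilon=O(\mu_{\min}^3\gamma/(M^4K^3H))$ and $\epsilon=O(\delta\mu_{\min}/(MKH))$.

Later algorithms removed separability (Misra et al., 2020) and reachability (Zhang et al., 2022; Mhammedi et al., 2023; Rohatgi and Foster, 2025), with sample complexities of high polynomial degree. Huang and Cheng (2026) recently obtained near-optimal rates for low-rank MDPs with known rewards. Their algorithm needs a finite class $\Theta$ containing the true transition kernel. In a BMDP this amounts to a generative model of the observations, which is what the decoder formulation was meant to avoid.

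We reach the optimal rate with decoders alone. Our results are:

*Near-optimal without extra assumptions:* In every realizable BMDP, $\tilde O(MKH^2(\log|\mathcal F|+M^2K)/\epsilon^2)$ episodes give an $\epsilon$-policy cover of size at most $MH$, for every $\epsilon\in(0,1]$ (Theorem 4.1). The term $MKH^2\log|\mathcal F|/\epsilon^2$ is necessary up to logarithms (Theorem 5.1). We do not know whether the additive $M^2K$ is necessary.

*Oracle-efficient:* The only optimization over $\mathcal F$ is log-loss classification of pairs of observations. All planning is exact dynamic programming on $M$ states per level.

*Faster under separability:* With the assumptions and the weaker oracle of Du et al., we improve both terms of (1). The leading term becomes $\tilde O(MKH/\epsilon^2)$ (Theorem 4.2).

The table compares oracle-efficient methods on the task of finding an $\epsilon$-optimal policy. Logarithms are omitted, and $S\ge M$ is the total number of latent states. The first two rows are as reported by Mhammedi et al. (2023). The last two use per-step rewards in $[0,1]$.

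| Method | Episodes | Emission model |
|---|---|---|
| Zhang et al. (2022) | $S^8K^{14}H^9\log\lvert\mathcal F\rvert/\epsilon^4$ | not needed |
| Mhammedi et al. (2023) | $S^{10}K^2H^4(\log\lvert\mathcal F\rvert+S^3K)/\epsilon^2$ | not needed |
| Huang and Cheng (2026) | $MKH^4\log\lvert\Theta\rvert/\epsilon^2$ | needed |
| Corollary 4.1 | $MKH^4(\log\lvert\mathcal F\rvert+M^2K)/\epsilon^2$ | not needed |

The obstacle is that without an emission model there is no likelihood to maximize. Our main new tool is a *surrogate kernel*, which completes a fitted finite model using the true, unknown emissions. The learner can neither evaluate nor sample it. However, the emissions cancel from its likelihood ratio, and every planning problem that we pose for it depends only on observed counts. This lets us use the exploration bonus of Huang and Cheng without their model class. A second new step extracts $M$ policies per level that cover the true states, even when those states cannot be identified.

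## 2 Setting and Task Definition

We write $[n]=\{1,\dots,n\}$ and $\nu(u)=\int u\,d\nu$. The squared Hellinger distance is $D^2(P,Q)=1-\int\sqrt{dP\,dQ}$. The notation $\tilde O$ hides logarithms of the problem parameters, including $1/\delta$ and $\log|\mathcal F|$.

### 2.1 Block Markov Decision Process

A BMDP has an action set $\mathcal A$ of size $K$ and latent states $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$, with $|\mathcal S_h|\le M$. At level $h$ the learner sees $h$ and a context $x_h\sim q(\cdot\mid s_h)$. It chooses $a_h$, and the state moves to $s_{h+1}\sim p(\cdot\mid s_h,a_h)$. The emissions $q(\cdot\mid s)$ are carried by disjoint blocks $\mathcal X_s\subseteq\mathcal X$ and are otherwise arbitrary.

Let $\mathcal X_h$ be the union of the blocks at level $h$. For $x\in\mathcal X_s$ put $p(s'\mid x,a)=p(s'\mid s,a)$. The contexts then evolve by the kernels

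$$P_h(\cdot\mid x,a)=\sum_{s'\in\mathcal S_{h+1}}p(s'\mid x,a)\,q(\cdot\mid s').$$

The first context carries no information. The learner may overwrite it with a fixed one, so we take $\mathcal X_1=\{x_1\}$.

### 2.2 Solution Concept: Policy Covers

A policy may be randomized and history-dependent, and $\mathbb P^\pi$ denotes its trajectory law. Let $\mu(s)=\max_\pi\mathbb P^\pi(s)$ and $\mu_{\min}=\min_s\mu(s)$.

**Definition 2.1** (Du et al., 2019). A set $\Pi$ of maps $\mathcal X\to\mathcal A$ is an *$\epsilon$-policy cover* if each state $s$ has some $\pi\in\Pi$ with $\mathbb P^\pi(s)\ge\mu(s)-\epsilon$.

## 3 Co-Clustering Approach

### 3.1 Decoders and Function Approximation

As in Du et al., each level may use a different member of the function class.

**Assumption 3.1** (Realizability). The learner has a finite class $\mathcal F$ of measurable maps $\mathcal X\to[M]$. For each $h$, some $f_h^*\in\mathcal F$ is constant on each block of level $h$ and takes different values on different blocks.

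Consider a dataset of $n$ transitions $(x,a,x')$ and decoders $f,g\in\mathcal F$. Let $n(i,a,j)$ count the transitions with $f(x)=i$, action $a$ and $g(x')=j$. Write $n(i,a)$ and $n(j)$ for the marginal counts, and define

$$
\mathcal I(f,g)=\sum_{i,a,j}n(i,a,j)\log\frac{n\cdot n(i,a,j)}{n(i,a)\,n(j)}.
$$

This is $n$ times the empirical mutual information between $(f(x),a)$ and $g(x')$.

**Definition 3.1** (Co-clustering oracle). Given a dataset, the oracle returns $(f,g)\in\mathcal F^2$ with $\mathcal I(f,g)\ge\max_{\mathcal F^2}\mathcal I-1$.

Classifying real against mismatched transitions, in the spirit of Misra et al. (2020), implements this oracle.

**Lemma 3.1.** Give each $(x_\tau,a_\tau,x'_\tau)$ label 1 and weight 1. For all $\tau,\sigma\in[n]$, give $(x_\tau,a_\tau,x'_\sigma)$ label 0 and weight $n$. Minimize the log loss over predictors $w(f(x),a,g(x'))$, where $f,g\in\mathcal F$ and $w$ is a table with entries in $[0,1]$. The resulting pair $(f,g)$ satisfies Definition 3.1.

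### 3.2 Surrogate Kernels

Each of our episodes has a *switch level* $k\in[H]$, fixed before it starts. Its actions are uniform from level $k$ onward. Let $\mathcal D_h$ contain the level-$h$ transitions of all episodes with $k\le h+1$. Let $(f_h,g_h)$ be the oracle's output on $\mathcal D_h$, and fix any $f_{H+1}\in\mathcal F$.

Let $n_h(i,a,j)$ be the resulting counts. Let $n_h(j,i')$ count the successors in $\mathcal D_h$ that lie in the cell

$$C_{j,i'}=\{x'\in\mathcal X_{h+1}:g_h(x')=j,\ f_{h+1}(x')=i'\}.$$

Define

$$
\hat p_h(j\mid i,a)=\frac{n_h(i,a,j)}{n_h(i,a)},\qquad \hat\ell_h(i'\mid j)=\frac{n_h(j,i')}{n_h(j)}.
$$

If $n_h(i,a)=0$, set $\hat p_h(j\mid i,a)=n_h(j)/|\mathcal D_h|$. Labels with $n_h(j)=0$ then have probability zero, and we set $\hat\ell_h(\cdot\mid j)=0$ for them. The *finite model* is the tabular MDP on $[M]$ that starts at $f_1(x_1)$ and has transition probabilities $\sum_j\hat p_h(j\mid i,a)\hat\ell_h(i'\mid j)$.

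The remaining objects appear only in the analysis. Let $N_h(s)$ count the episodes with $k\le h$ and $s_h=s$, and put

$$\nu_h=\sum_{s\in\mathcal S_h}N_h(s)\,q(\cdot\mid s).$$

The successors in $\mathcal D_h$ have latent counts exactly $N_{h+1}$. The *surrogate kernel* is

$$
Q_h(\cdot\mid x,a)=\sum_j\hat p_h(j\mid f_h(x),a)\,\kappa_{h,j},\qquad
\kappa_{h,j}=\sum_{i'}\hat\ell_h(i'\mid j)\,\nu_{h+1}(\cdot\mid C_{j,i'}).\tag{2}
$$

There are finitely many possible cells. Hence, almost surely, every occupied cell has positive $\nu_{h+1}$-mass and (2) is well defined. Finally, set

$$
\tilde\nu_{h+1}=\sum_jn_h(j)\kappa_{h,j},\qquad e_h(x)=\sum_aD^2\big(P_h(\cdot\mid x,a),Q_h(\cdot\mid x,a)\big).
$$

**Theorem 3.1.** Collect at most $n_{\max}$ episodes adaptively, and let

$$L=3\log|\mathcal F|+3M^2K\log(n_{\max}+1)+\log(2H/\delta)+1.$$

With probability at least $1-\delta/2$, the following hold for every $h\in[H]$, whenever the models are fitted to nonempty datasets:

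(a) $\nu_h(e_h)\le KL$.

(b) Every $u:\mathcal X_{h+1}\to[0,1]$ satisfies $\tilde\nu_{h+1}(u)\le2\nu_{h+1}(u)+4L$ and $\nu_{h+1}(u)\le2\tilde\nu_{h+1}(u)+4L$.

Write $\mathbb Q^\pi$ for the trajectory law under the surrogate kernels. Under $\mathbb Q^\pi$, the labels $i_h=f_h(x_h)$ follow the finite model exactly, conditionally on the whole past. Dynamic programming in the finite model therefore optimizes the objectives below over *all* policies under $\mathbb Q$.

## 4 Algorithm for General BMDPs

**Algorithm 1** (Policy cover via co-clustering). The inputs are a tolerance $\alpha$, a budget $B$ and a round limit $T$. Start from any policy $\pi_1$. In round $t=1,\dots,T$, perform the following steps.

**(1) Co-clustering step.** For each $k\in[H]$, run one episode that follows $\pi_t$ before level $k$ and acts uniformly from level $k$ onward. Refit the finite model using all episodes so far.

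**(2) Exploration step.** For $h<H$, solve the fractional knapsack problems

$$
b_h(i,a)=\max\Big\{\sum_j\hat p_h(j\mid i,a)u_j:\ u\in[0,1]^M,\ \sum_jn_h(j)u_j\le6B\Big\}.
$$

By dynamic programming, compute

$$
W_t=\max_\pi\ \mathbb E_{\mathbb Q}^\pi\Big[1-\prod_{h<H}\big(1-b_h(i_h,a_h)\big)\Big]
$$

and a maximizer $\pi_{t+1}$. If $\omega_t:=W_t+B/t>\alpha$, begin the next round. Otherwise go to step (3).

**(3) Covering step.** For each $h\in[H]$ and $j\in[M]$, let $\lambda_{h,j}$ be the least $\lambda\ge0$ such that

$$\max_\pi\mathbb Q^\pi\big(\hat p_h(j\mid i_h,a_h)>\lambda\big)\le\alpha.$$

Let $\pi_{h,j}$ maximize $\mathbb E^\pi_{\mathbb Q}\min\{\hat p_h(j\mid i_h,a_h),\lambda_{h,j}\}$. Return these $MH$ policies.

Step (2) applies the radius and the first-mark objective of Huang and Cheng (2026) to the surrogate. In step (3), a cluster need not correspond to any latent state. We show instead that the probability of entering each state is approximately an unknown multiple of some $\hat p_h(j\mid\cdot)$. Clipping at $\lambda_{h,j}$ removes rare overestimates without knowledge of that multiple.

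There are at most $MK+1$ candidates for $\lambda_{h,j}$, and each is tested by one dynamic program. Every returned policy is a deterministic function of the labels $f_h(x)$.

The stopping statistic certifies the accuracy of the surrogate.

**Claim 4.1.** Let $B=KL$. On the event of Theorem 3.1, the following hold in every round $t$ and for every policy $\pi$:

(a) If $h\in[H]$ and $u:\mathcal X_h\to[0,1]$ has $\nu_h(u)\le B$, then $\mathbb E^\pi_{\mathbb Q}u(x_h)\le\omega_t$.

(b) $D^2(\mathbb P^\pi,\mathbb Q^\pi)\le15\,\omega_t$.

**Theorem 4.1** (Sample complexity of Algorithm 1). Suppose Assumption 3.1 holds, and let $\epsilon,\delta\in(0,1]$. Set $\alpha=(\epsilon/36)^2$ and $B=KL$, where $L$ is evaluated at $n_{\max}=HT$. Let $T$ be the least positive integer with $T\ge1500\,MHB\log(eT)/\alpha$. Then Algorithm 1 uses at most

$$
HT=\tilde O\left(\frac{MKH^2\,(\log|\mathcal F|+M^2K)}{\epsilon^2}\right)
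$$

episodes and oracle calls, and polynomial additional computation. With probability at least $1-\delta$, it returns a set $\Pi$ of at most $MH$ policies such that

$$
\max_{\pi\in\Pi}\mathbb P^\pi(s)\ \ge\ \mu(s)-\epsilon\sqrt{\mu(s)}\qquad\text{for every state }s.\tag{3}
$$

In particular, $\Pi$ is an $\epsilon$-policy cover.

Taking $\epsilon=\sqrt{\epsilon'}/2$ in (3) reaches every state that has $\mu(s)\ge\epsilon'$ with probability at least $\mu(s)/2$. This is the type of cover studied by Mhammedi et al. (2023). Its cost here is proportional to $1/\epsilon'$, whereas their guarantee scales as $1/\epsilon'^2$.

**Corollary 4.1.** Suppose each step also yields a reward in $[0,1]$, drawn independently from an unknown law that depends on $(s_h,a_h)$. With probability at least $1-\delta$, an $\epsilon$-optimal policy can be found from $\tilde O(MKH^4(\log|\mathcal F|+M^2K)/\epsilon^2)$ episodes.

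### 4.1 Separable BMDPs

For $s'\in\mathcal S_{h+1}$, let $\mathbf b(s')$ be the vector $(p(s'\mid s,a))_{s\in\mathcal S_h,a\in\mathcal A}$, normalized to sum to one. Du et al. call a BMDP *$\gamma$-separable* if distinct states of a level satisfy $\|\mathbf b(s')-\mathbf b(s'')\|_1\ge\gamma$.

Their oracle performs least squares over a realizable class $\mathcal G$ of functions of one context. We use only its standard guarantee (Du et al., 2019, proof of Theorem D.1). Suppose it receives $n$ i.i.d. pairs $(x,\mathbf y)$ from one level, where $\mathbf y$ lies in the simplex of $\mathbb R^{MK}$ and $\mathbb E[\mathbf y\mid x]$ depends only on the latent state. Then, with probability at least $1-\delta'$, its output satisfies

$$
\mathbb E\big\|\hat{\mathbf g}(x)-\mathbb E[\mathbf y\mid x]\big\|_2^2=O\big(\log(|\mathcal G|/\delta')/n\big).\tag{4}
$$

**Theorem 4.2** (Sample complexity under separability). Suppose the BMDP is $\gamma$-separable, with $\gamma,\mu_{\min}>0$ known, and let $\epsilon\le\mu_{\min}^2\gamma/H$. There is an algorithm that makes $H$ calls to an oracle satisfying (4) and, with probability at least $1-\delta$, returns an $\epsilon$-policy cover of size at most $MH$ from

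$$
\tilde O\left(\frac{MKH}{\epsilon^2}+\frac{M^3K^3H^2\log|\mathcal G|}{\mu_{\min}\gamma^2\epsilon}+\frac{M^4K^3H^5}{\mu_{\min}^3}\right)
$$

episodes.

The first two terms improve those of (1) by factors of $MH^2/\mu_{\min}$ and $MK/\mu_{\min}^2$. The third is $O(H^3/\epsilon^2)$ wherever (1) applies, so it is also dominated by (1).

The leading term is the cost of finding one $\epsilon$-optimal policy in a tabular MDP with returns in $[0,1]$ (Domingues et al., 2021; Li et al., 2024). We do not prove a separate lower bound for separable covers. The algorithm is given in Appendix E.

## 5 Lower Bound

The set of all policies is always a cover, so a lower bound must restrict the size of the output. We allow sizes far beyond $MH$.

**Theorem 5.1.** There are universal constants $c>0$ and $C\ge8$ with the following property. Let $M\ge5$, $K\ge2$, $H\ge1+\log_2M$, $\epsilon\le1/32$ and $F\ge(MKH)^C$. There is a class $\mathcal F$ with $|\mathcal F|\le F$ for which the following holds. Suppose an algorithm uses at most $T$ episodes and, on every BMDP satisfying Assumption 3.1, returns an $\epsilon$-policy cover of size at most $F^{1/8}$ with probability at least $1/2$. Then

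$$T\ge c\,\frac{MKH^2\log F}{\epsilon^2\log^2M}.$$

Thus the minimax rate is $\tilde\Theta(MKH^2\log|\mathcal F|/\epsilon^2)$ once $\log|\mathcal F|\ge M^2K+C\log(MKH)$. By Theorem 4.2, separability saves a factor of at least $\tilde\Omega(H\log|\mathcal F|)$ as $\epsilon\to0$.

## References

- Agarwal, Kakade, Krishnamurthy, Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.
- Azar, Munos, Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Brown, Della Pietra, deSouza, Lai, Mercer. Class-based n-gram models of natural language. *Computational Linguistics*, 1992.
- Dhillon, Mallela, Modha. Information-theoretic co-clustering. KDD, 2003.
- Domingues, Ménard, Kaufmann, Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
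- Du, Krishnamurthy, Jiang, Agarwal, Dudík, Langford. Provably efficient RL with rich observations via latent state decoding. ICML, 2019.
- Foster, Han, Qian, Rakhlin. Online estimation via offline estimation: An information-theoretic framework. NeurIPS, 2024.
- Golowich, Moitra, Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. FOCS, 2024.
- Huang, Cheng. Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975, 2026.
- Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. RANDOM, 2009.
- Jedra, Lee, Proutière, Yun. Nearly optimal latent state decoding in block MDPs. AISTATS, 2023.
- Jiang, Krishnamurthy, Agarwal, Langford, Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
- Jin, Liu, Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. NeurIPS, 2021.
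- Li, Yan, Chen, Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. COLT, 2024.
- Mhammedi, Foster, Rakhlin. Representation learning with multi-step inverse kinematics. ICML, 2023.
- Misra, Henaff, Krishnamurthy, Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. ICML, 2020.
- Ridel, Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
- Rohatgi, Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632, 2025.
- Zhang, Song, Uehara, Wang, Agarwal, Sun. Efficient reinforcement learning in block MDPs: A model-free representation learning approach. ICML, 2022.

## A Comparison with Related Work

The closest work is Huang and Cheng (2026). Three ideas used here appear there:

- the bonus defined through bounded test functions;
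- the first-mark objective, together with its trajectory Hellinger analysis;
- hard instances in which a good policy waits for a favorable context.

Their upper bound covers general low-rank MDPs, but needs a realizable kernel class, known rewards, and access to fitted densities and samples. Their lower bound has the same form as ours. It is stated for low-rank MDPs and one output policy, while Theorem 5.1 treats BMDPs and long lists of policies. Both bounds let the realizing function vary with the level, which accounts for one factor of $H$.

The objective $\mathcal I$ is classical (Brown et al., 1992; Dhillon et al., 2003), as is its connection to likelihood on a finite alphabet. Separate forward and backward decoders appear in Misra et al. (2020). What Theorem 3.1 adds is a Hellinger guarantee for adaptive data with no dependence on the context space or the emissions. Jedra et al. (2023) study optimal decoding for finite context spaces under a fixed behavior policy, with bounds that depend on the number of contexts.

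Theorem 4.1 uses a stronger oracle than Du et al. Some strengthening is needed: under a cryptographic assumption, one-context regression does not suffice for general BMDPs (Golowich et al., 2024). Rohatgi and Foster (2025) show that two-context regression is necessary and sufficient under a regularity condition. Their oracle may be improper, whereas ours returns decoders.

Value-based methods (Jiang et al., 2017; Jin et al., 2021) also avoid emission models, but have no known oracle-efficient implementation. For a single reward their tables have $MK$ entries rather than $M^2K$, so they may use fewer samples when $\log|\mathcal F|\ll M^2K$.

## B Incorporating Rewards

*Proof of Corollary 4.1.* The learner keeps a bit $y_h$, with $y_1=0$. After receiving $r_h$, it draws $y_{h+1}\sim\mathrm{Ber}(r_h)$ with probability $1/h$, and otherwise sets $y_{h+1}=y_h$. Under every policy,

$$h\,\mathbb Ey_{h+1}=(h-1)\mathbb Ey_h+\mathbb Er_h.$$

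Hence the expected return is $H\,\mathbb Ey_{H+1}$.

The states $(s_h,y_h)$ and contexts $(x_h,y_h)$ form a BMDP with $2M$ states per level, realized by the decoders $(f(x),y)$. Run Algorithm 1 on it with accuracy $\epsilon/H$. Every decoder reveals $y$, so the finite model lets us maximize $\mathbb Q^\pi(y_{H+1}=1)$. By Claim 4.1(b) and Lemma G.1, the maximizer loses at most $2H\sqrt{30\alpha}\le\epsilon$. ∎

## C Proofs for the Co-Clustering Approach

*Proof of Lemma 3.1.* Fix $f,g$. A cell $(i,a,j)$ has positive weight $c=n(i,a,j)$ and negative weight $m=n\cdot n(i,a)n(j)$. Its largest log-likelihood is zero if $c=0$, and otherwise equals

$$c\log(c/m)-(c+m)\log(1+c/m).$$

Since $c/m\le1/n$, the subtracted term lies in $[c,c(1+1/n)]$. Summing over cells, the largest log-likelihood for $(f,g)$ equals $\mathcal I(f,g)-2n\log n-n-\vartheta$ for some $\vartheta\in[0,1]$. ∎

*Proof of Theorem 3.1.* **A finite family.** For a fixed BMDP, $Q_h$ is determined by $f_h,g_h,f_{h+1}$ and the tables $n_h(i,a,j)$, $n_h(j,i')$ and $N_{h+1}(s)$. These tables have at most $3M^2K$ entries in total, each in $\{0,\dots,n_{\max}\}$. So $Q_h$ belongs to a deterministic family $\mathcal Q_h$ with $\log(2H|\mathcal Q_h|/\delta)\le L-1$. The learner need not know this family.

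**A likelihood inequality.** We apply the usual martingale argument for maximum likelihood (see Agarwal et al., 2020). Fix $Q\in\mathcal Q_h$ and index the transitions of $\mathcal D_h$ by $\tau$.

Let $z_\tau$ be the ratio of the densities of $Q$ and $P_h$ at transition $\tau$. Let $\mathcal H_\tau$ contain the full history, including latent states, up to the state $s_h$ of that episode but before its context $x_h$. Then

$$
\mathbb E[\sqrt{z_\tau}\mid\mathcal H_\tau]=1-d_\tau,\qquad
d_\tau:=\mathbb E\big[D^2\big(P_h(\cdot\mid x_\tau,a_\tau),Q(\cdot\mid x_\tau,a_\tau)\big)\mid\mathcal H_\tau\big].
$$

Hence $\prod_\tau\sqrt{z_\tau}\,e^{d_\tau}$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/2$,

$$
\tfrac12\sum_\tau\log z_\tau+\sum_\tau d_\tau\le L-1\tag{5}
$$

at all times, for all $h$ and all $Q\in\mathcal Q_h$. We may therefore take $Q=Q_h$.

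In an episode with switch level at most $h$, the action is uniform and $d_\tau=K^{-1}\int e_h\,dq(\cdot\mid s_\tau)$. The other $d_\tau$ are nonnegative. So $\sum_\tau d_\tau\ge\nu_h(e_h)/K$.

**Cancellation of the emissions.** Take densities with respect to $\sum_{s'}q(\cdot\mid s')$. Because the blocks are disjoint, on $\mathcal X_{s'}$ the density of $P_h$ is $p(s'\mid s,a)$ and the density of $\nu_{h+1}$ is $N_{h+1}(s')$. Let $n=|\mathcal D_h|$. A transition with latent states $s,s'$ and labels $i,j,i'$ has

$$
z=\frac{\hat p_h(j\mid i,a)}{n_h(j)/n}\cdot\frac{n_h(j,i')}{\nu_{h+1}(C_{j,i'})}\cdot\frac{N_{h+1}(s')/n}{p(s'\mid s,a)}.
$$

Sum the logarithm of each factor over $\mathcal D_h$.

- The first factor gives $\mathcal I(f_h,g_h)$.
- The second is the density of $\tilde\nu_{h+1}$ with respect to $\nu_{h+1}$, and it is constant on cells. It gives $n\,\mathrm{KL}(\tilde\nu_{h+1}/n\,\|\,\nu_{h+1}/n)\ge2nD^2(\tilde\nu_{h+1}/n,\nu_{h+1}/n)$.
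- The third gives at least $-\mathcal I(f_h^*,f_{h+1}^*)$, because empirical frequencies maximize the likelihood of the latent transitions.

The oracle ensures $\mathcal I(f_h,g_h)-\mathcal I(f_h^*,f_{h+1}^*)\ge-1$. Substituting into (5),

$$nD^2(\tilde\nu_{h+1}/n,\nu_{h+1}/n)+\nu_h(e_h)/K\le L.$$

This proves (a). Lemma G.1 then gives (b). ∎

## D Proof of Theorem 4.1 and Claim 4.1

We work on the event of Theorem 3.1. Put $\bar e_h=\min\{1,e_h\}$. Then $\nu_h(\bar e_h)\le B$, and $\bar e_h(x)$ bounds the one-step squared Hellinger distance at $x$ for every action.

*Proof of Claim 4.1.* Let $u$ be as in (a). If $h=1$, then $N_1(s_1)=t$ gives $u(x_1)\le B/t$. If $h\ge2$, the numbers $u_j=\kappa_{h-1,j}(u)\in[0,1]$ satisfy

$$\sum_jn_{h-1}(j)u_j=\tilde\nu_h(u)\le2B+4L\le6B.$$

They are feasible for the knapsack problem, so

$$
\int u\,dQ_{h-1}(\cdot\mid x,a)\le b_{h-1}(f_{h-1}(x),a).\tag{6}
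$$

Since $b_{h-1}\le1-\prod_{\ell<H}(1-b_\ell)$, part (a) follows.

For (b), after each action $a_h$ with $h<H$, toss a coin with heads probability $b_h(i_h,a_h)$. Let $\chi_h$ indicate that no head occurred at levels below $h$. Then

$$\sum_{h<H}\mathbb E^\pi_{\mathbb Q}[\chi_hb_h]=\mathbb Q^\pi(\text{some head})\le W_t.$$

By (6) and $\chi_{h+1}\le\chi_h$, we have $\mathbb E^\pi_{\mathbb Q}[\chi_{h+1}\bar e_{h+1}(x_{h+1})]\le\mathbb E^\pi_{\mathbb Q}[\chi_hb_h]$. Also $\bar e_1(x_1)\le B/t$. Lemma G.2 now gives

$$D^2(\mathbb P^\pi,\mathbb Q^\pi)\le13(B/t+W_t)+2W_t\le15\omega_t.\qquad∎$$

**Lemma D.1** (Termination). Except with additional probability $\delta/2$, Algorithm 1 reaches step (3).

*Proof.* Let $N_h^t$ be the counts after round $t$, and define

$$w_h^t(s)=\min\{1,B/N_h^t(s)\},\qquad U_t=\sum_{h=1}^H\mathbb E_{\mathbb P}^{\pi_{t+1}}w_h^t(s_h).$$

Suppose $0\le u\le1$ and $\nu_h(u)\le cB$ with $c\ge1$. The definition of $\nu_h$ then gives

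$$\int u\,dq(\cdot\mid s)\le c\,w_h^t(s).\tag{7}$$

In particular $\sum_h\mathbb E_{\mathbb P}^{\pi_{t+1}}\bar e_h\le U_t$. By Lemma G.2 with all $\chi_h=1$, we get $D^2(\mathbb P^{\pi_{t+1}},\mathbb Q^{\pi_{t+1}})\le13U_t$.

Fix $x,a$, take a knapsack solution $(u_j)$ for $b_h(f_h(x),a)$, and set $u(x')=u_{g_h(x')}$. Then $\tilde\nu_{h+1}(u)\le6B$, so $\nu_{h+1}(u)\le16B$ by Theorem 3.1(b). Lemma G.1 and (7) give

$$
b_h(f_h(x),a)=\int u\,dQ_h(\cdot\mid x,a)\le32\sum_{s'}p(s'\mid x,a)\,w^t_{h+1}(s')+4\bar e_h(x).
$$

Thus $\mathbb E_{\mathbb P}^{\pi_{t+1}}\sum_{h<H}b_h\le36U_t$. Now apply Lemma G.1 to $1-\prod_h(1-b_h)$, which lies in $[0,1]$ and is at most $\sum_hb_h$. This yields $W_t\le72U_t+52U_t$. For $t\ge B$ we also have $B/t=w_1^t(s_1)\le U_t$. Therefore

$$\omega_t\le125\,U_t\qquad(t\ge B).\tag{8}$$

In round $t+1$, the episode with switch level $h$ draws $s_h$ from $\mathbb P^{\pi_{t+1}}$ and increments $N_h(s_h)$. Let $X_{t,h}=w_h^t(s_h)$ for that episode. Each state contributes at most $1+B\sum_{k\le T}1/k\le2B\log(eT)$ to the sum of these variables. So $\sum_{t,h}X_{t,h}\le2MHB\log(eT)$.

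A variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Applying this conditionally and using Ville's inequality, with probability at least $1-\delta/2$,

$$\sum_tU_t\le2\sum_{t,h}X_{t,h}+2\log(2/\delta)\le6MHB\log(eT),$$

where $t$ ranges over rounds followed by another round.

Suppose step (3) is never reached. By (8), at least $T/2$ of these rounds have $U_t>\alpha/125$. This contradicts the choice of $T$. ∎

**Lemma D.2** (Covering). If $\omega_t\le\alpha$, then each $s\in\mathcal S_{h+1}$ has a label $j$ such that

$$\sqrt{\mathbb P^{\pi_{h,j}}(s)}\ge\sqrt{\mu(s)}-18\sqrt\alpha.$$

*Proof.* **Choosing the label.** Let $c_j=q(\{g_h=j\}\mid s)$, so that $\sum_jc_j=1$. For $c_j>0$, define

$$
\theta_j=\frac{\kappa_{h,j}(\mathcal X_s)}{c_j},\qquad
\Delta_j(x)=\sum_a\Big(\sqrt{p(s\mid x,a)}-\sqrt{\theta_j\,\hat p_h(j\mid f_h(x),a)}\Big)^2.
$$

The disjoint sets $\mathcal X_s\cap\{g_h=j\}$ have $P_h$-mass $c_j\,p(s\mid x,a)$ and $Q_h$-mass $c_j\theta_j\,\hat p_h(j\mid f_h(x),a)$. Data processing gives $\sum_jc_j\Delta_j\le2e_h$. Hence some $j$ has $\nu_h(\Delta_j)\le2B$.

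Fix this $j$ and put $u=\min\{1,\Delta_j/2\}$. By Claim 4.1(a), $\mathbb E_{\mathbb Q}^\pi u(x_h)\le\alpha$ for all $\pi$.

**Bounding the clipping level.** Abbreviate $p=p(s\mid x_h,a_h)$, $\hat p=\hat p_h(j\mid i_h,a_h)$ and $\lambda=\lambda_{h,j}$. If $\theta_j\hat p>6$, then $\Delta_j>(\sqrt6-1)^2>2$ and $u=1$. So $\mathbb Q^\pi(\theta_j\hat p>6)\le\alpha$ for all $\pi$. Minimality of $\lambda$ gives $\theta_j\lambda\le6$, which also holds trivially if $\theta_j=0$.

**Comparing objectives.** Let $r=\theta_j\min\{\hat p,\lambda\}\in[0,6]$. When $\hat p\le\lambda$, we have $(\sqrt p-\sqrt r)^2\le\min\{6,\Delta_j\}\le6u$. The event $\hat p>\lambda$ has probability at most $\alpha$, and on it the same square is at most 6. Thus $\mathbb E_{\mathbb Q}^\pi(\sqrt p-\sqrt r)^2\le12\alpha$.

Note that $\mathbb P^\pi(s)=\mathbb E^\pi_{\mathbb P}\,p$. By Claim 4.1(b), Lemma G.1 and the triangle inequality in $L^2(\mathbb Q^\pi)$, every policy satisfies

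$$
\Big|\sqrt{\mathbb P^\pi(s)}-\sqrt{\mathbb E^\pi_{\mathbb Q}\,r}\Big|\le\sqrt{30\alpha}+\sqrt{12\alpha}\le9\sqrt\alpha.
$$

The policy $\pi_{h,j}$ maximizes $\mathbb E^\pi_{\mathbb Q}\,r$, whatever the value of $\theta_j\ge0$. Apply the last display to it and to a policy attaining $\mu(s)$. ∎

*Proof of Theorem 4.1.* Theorem 3.1 and Lemma D.1 hold together with probability at least $1-\delta$. Lemma D.2 then gives $\mathbb P^{\pi_{h,j}}(s)\ge\mu(s)-36\sqrt{\alpha\mu(s)}$, which is (3). Every policy reaches $s_1$. Each round uses $H$ episodes and $H$ oracle calls, and $T=\tilde O(MKHL/\epsilon^2)$. ∎

## E Proof of Theorem 4.2

The algorithm first learns decoders by the backward regression of Du et al., using rejection sampling to balance the labels. It then collects one dataset for all levels, using a log-barrier design as in Li et al. (2024) and Ridel and Cohen (2026). The final variance calculation follows Azar et al. (2013).

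Write $\mu=\mu_{\min}$, and let $\iota$ be a large multiple of $\log(2MKH/\delta)$. For a small universal constant $c$, set

$$\epsilon_{\rm f}=\frac{c\,\epsilon}{MKH},\qquad\zeta=\frac{\mu}{16MKH}.$$

Since $\gamma\le2$, the restriction on $\epsilon$ ensures

$$
\epsilon_{\rm f}\le\frac{\mu\gamma}{32M},\qquad\frac{8\epsilon_{\rm f}}\mu\le\frac\zeta{2H}.\tag{9}
$$

There are $\mathrm{poly}(M,K,H)$ concentration events below. By a union bound, they hold together with probability at least $1-\delta$.

**(1) Decoders and a coarse model.** By induction on $h$, we construct the following, up to renaming of states:

- decoders $\hat f_1,\dots,\hat f_h$, each wrong with probability at most $\epsilon_{\rm f}$ under every policy;
- estimates $\bar p$ at levels below $h$, with $\mathrm{TV}(\bar p(\cdot\mid s,a),p(\cdot\mid s,a))\le\zeta/H$.

The case $h=1$ is trivial. For the inductive step, plan in $\bar p$ and act through the decoders. For each $s\in\mathcal S_h$, this gives a policy that reaches $s$ with probability at least $\mu(s)-2\zeta-H\epsilon_{\rm f}\ge\mu/2$.

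A *query at $(s,a)$* repeats this policy until $\hat f_h(x_h)=s$, plays $a$, and returns $x_{h+1}$. Each attempt is accepted with probability at least $\mu/4$. Given acceptance, the true state differs from $s$ with probability at most $\beta=4\epsilon_{\rm f}/\mu\le1/4$.

Query uniformly random pairs, and regress the indicator vector of $(s,a)$ on the returned context. On $\mathcal X_{s'}$ the regression function is the normalization $\tilde{\mathbf b}(s')$ of

$$\Big(\sum_{\tilde s}C(\tilde s\mid s)\,p(s'\mid\tilde s,a)\Big)_{s,a},$$

where $C(\cdot\mid s)$ is the law of the accepted state. Entries of $C-I$ are at most $\beta$ in absolute value. So the unnormalized vector has relative $\ell_1$ error at most $M\beta$, and

$$\|\tilde{\mathbf b}(s')-\mathbf b(s')\|_1\le2M\beta\le\gamma/4.$$

The vectors $\tilde{\mathbf b}(s')$ are therefore $\gamma/2$-separated. Moreover, a uniform query reaches $s'$ with probability at least

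$$\frac{1-\beta}{MK}\sum_{s,a}p(s'\mid s,a)\ge\frac{\mu(s')}{2MK}.\tag{10}$$

Put $r=\gamma/32$. Call $x'\in\mathcal X_{s'}$ *good* if $\|\hat{\mathbf g}(x')-\tilde{\mathbf b}(s')\|_1\le r$, and *bad* otherwise. By (4) and Markov's inequality, $\tilde O(M^2K^2\log|\mathcal G|/(\gamma^2\epsilon_{\rm f}))$ queries make the query probability of a bad context at most $\epsilon_{\rm f}/(2MK)$. By (10), its probability under any policy is then at most $\epsilon_{\rm f}$.

Let $\rho=\mu/(2MK)$. Under a uniform query, bad contexts have mass at most $\rho/16$, and the good contexts of each state have mass at least $15\rho/16$. Embed $O(\iota/\rho)$ fresh queries using $\hat{\mathbf g}$. By Chernoff's bound, the bad fraction is below $\rho/2$, and each state's good fraction is at least $\rho/2$.

Keep the points that have at least a $\rho/2$ fraction of the sample within $\ell_1$ distance $2r$. All good points are kept, and every kept point is within $3r$ of some $\tilde{\mathbf b}(s')$. These vectors are at least $16r$ apart. Hence a maximal set of kept points with pairwise distances above $6r$ has exactly one representative per state.

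Let $\hat f_{h+1}$ choose the nearest representative. A good context is embedded within $4r$ of its own representative and at least $12r$ from the others, so it is decoded correctly.

Finally, estimate each $\bar p(\cdot\mid s,a)$ from $O(MH^2\iota/\zeta^2)$ decoded queries. In total variation, the sampling error is at most $\zeta/(2H)$, and the bias is at most $2\beta\le\zeta/(2H)$ by (9). This completes the induction.

Queries cost $O(1/\mu)$ episodes on average. Summing over levels gives the last two terms of the theorem.

**(2) A design for all levels.** For a latent policy $\psi$, let $d^\psi$ and $\bar d^\psi$ be its state-action occupancies under $p$ and $\bar p$. The maximizer of the concave function $\sum_{s,a}\log\bar d(s,a)$ over the occupancy polytope satisfies $\sum_{s,a}\bar d^\psi/\bar d\le MKH$ for all $\psi$, by first-order optimality. Compute a policy $\eta$ that meets this bound within a factor of two.

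Taking $\psi$ to target one pair shows that $\bar d^\eta(s,a)\ge(\mu-\zeta)/(2MKH)\ge4\zeta$. At each level, $d^\psi$ and $\bar d^\psi$ are within $\zeta$ in total variation. So

$$\sum_{s,a}d^\psi/\bar d^\eta\le2MKH+H/4\le3MKH.$$

Run $\eta$ through the decoders for

$$N=\Big\lceil C'\iota\Big(\frac{MKH}{\epsilon^2}+\frac{M^3KH^5}{\mu^3}\Big)\Big\rceil$$

episodes, where $C'$ is a large constant. Its true occupancy is at least $\bar d^\eta-\zeta-H\epsilon_{\rm f}\ge\bar d^\eta/2$. By Chernoff's bound, each pair is visited at least $m(s,a)=\lceil N\bar d^\eta(s,a)/8\rceil$ times. These numbers satisfy

$$
m(s,a)\ge\frac{N\zeta}2,\qquad\sum_{s,a}\frac{d^\psi(s,a)}{m(s,a)}\le\Gamma:=\frac{24MKH}N\quad\text{for all }\psi.\tag{11}
$$

**(3) Estimation and planning.** Let $\hat p(\cdot\mid s,a)$ be the empirical law of the first $m(s,a)$ decoded successors of the decoded pair $(s,a)$. Pad the list with a fixed state if it is too short. Let $\check p$ be the same estimate computed from the true states, whose successors at each pair form an i.i.d. sequence.

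At each level, at most $E=O(N\epsilon_{\rm f}+\iota)$ transitions contain a decoding error. Each causes at most one insertion and one deletion in a list. So $\mathrm{TV}(\hat p,\check p)\le2E/m(s,a)$ at $(s,a)$.

Let $\tau_0=\sqrt{M\iota/(N\zeta)}$. Multinomial concentration and (11) give, at every pair,

$$\mathrm{TV}(\check p,p)=O(\tau_0),\qquad\mathrm{TV}(\hat p,p)\le\tau=O(\tau_0+\epsilon/\mu).$$

Fix a target state. Let $\psi^*$ and $\hat\psi$ be the dynamic programming policies for reaching it under $p$ and $\hat p$. Let $V^*$ be the true optimal value function. For $\psi\in\{\psi^*,\hat\psi\}$, the value $\hat V^\psi$ under $\hat p$ is within $H\tau$ of $V^*$ at every state. Summing over the levels before the target,

$$
\hat V^\psi(s_1)-V^\psi(s_1)=\sum_{s,a}d^\psi\Big[(\check p-p)V^*+(\hat p-\check p)\hat V^\psi+(\check p-p)(\hat V^\psi-V^*)\Big].
$$

Since $0\le pV^*\le V^*\le1$, telescoping gives

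$$\sum_{s,a}d^\psi\,\mathrm{Var}_pV^*\le1+\sum_{s,a}d^\psi\big[(V^*)^2-(pV^*)^2\big]\le1+2\sum_{s,a}d^\psi\,[V^*-pV^*]\le3.$$

We bound the three terms of the decomposition in absolute value.

- The first is $O(\sqrt{\iota\Gamma}+\iota\Gamma)$, by Bernstein's inequality, Cauchy–Schwarz and (11).
- The second is at most $2E\Gamma=O(c\epsilon+\iota\Gamma)$.
- The third is $O\big(H^2\tau_0(\tau_0+\epsilon/\mu)\big)$.

Our choice of $N$ gives $\iota\Gamma=O(\epsilon^2/C')$ and $H^2\tau_0/\mu=O(1/\sqrt{C'})$. By the AM–GM inequality, $N\ge C'\iota M^2KH^3/(\mu\epsilon)$, so $H^2\tau_0^2=O(\epsilon/C')$. For small $c$ and large $C'$, the total is at most $\epsilon/3$.

Thus $\hat\psi$ is $2\epsilon/3$-optimal. Acting through the decoders loses at most $H\epsilon_{\rm f}\le\epsilon/3$ more. Return one such policy for each state at levels $2,\dots,H+1$. ∎

## F Proof of Theorem 5.1

**The instances.** Let $m=2^d$ be the largest power of two not exceeding $M-3$. Set

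$$R=\Big\lfloor\frac H{d+1}\Big\rfloor,\quad\beta=\frac1{2R},\quad\Delta=8\epsilon,\quad N=\lfloor F/M\rfloor,\quad A=m(K-1).$$

An episode has up to $R$ stages. In each stage, $d$ deterministic binary choices lead from a root to one of $m$ rooms. Tree nodes emit their names. A room emits its name and a fresh vector $\omega\in\{0,1\}^N$ of independent $\mathrm{Ber}(\beta)$ bits.

In a room, action 1 moves on to the next stage. Every other action *exits* to one of two visible absorbing states, *win* and *lose*. A room together with an exit action is an *arm*, so each stage has $A$ arms.

Stage $r$ has a hidden parameter $\theta_r=(c_r,k_r)\in[A]\times[N]$. Exiting through arm $c_r$ wins with probability $\frac12+\Delta(\omega_{k_r}-\beta)$. All other exits win with probability $\frac12$, as does moving on from the last stage.

Splitting the room of $c_r$ according to $\omega_{k_r}$ gives a BMDP with at most $m+3\le M$ states per level. One decoder for each room and coordinate suffices, so $|\mathcal F|=mN\le F$. We draw the $\theta_r$ independently and uniformly.

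**A cover nearly identifies many parameters.** For a map $\pi:\mathcal X\to\mathcal A$ started at the root of stage $r$, define

$$v_r^\pi(c,k)=\mathbb E\big[\mathbf 1\{\pi\text{ exits this stage through }c\}\,(\omega_k-\beta)\big]\le\beta.$$

This quantity does not depend on the hidden parameters, and

$$\mathbb P^\pi(\text{win})=\tfrac12+\Delta\sum_r\mathbb P^\pi(\text{reach stage }r)\,v_r^\pi(\theta_r).$$

The policy that exits through $c_r$ exactly when $\omega_{k_r}=1$ gains $\Delta(1-\beta)(1-(1-\beta)^R)\ge\Delta/4$ over $\frac12$. So a cover contains a policy that gains at least $\Delta/8$. Stages with $v_r^\pi(\theta_r)<\beta/8$ contribute at most $\Delta/16$ in total. Hence this policy has $v_r^\pi(\theta_r)\ge\beta/8$ at $R/8$ or more stages.

Let $\mathcal L_r$ contain the pairs $(c,k)$ with $v_r^\pi(c,k)\ge\beta/8$ for some returned $\pi$. Bessel's inequality gives $\sum_{c,k}v^\pi_r(c,k)^2\le\beta$, so each policy contributes at most $128R$ pairs. We may assume the output always has size at most $F^{1/8}\le N^{1/4}$. Then $|\mathcal L_r|\le128RN^{1/4}$, and success implies $\theta_r\in\mathcal L_r$ for at least $R/8$ stages.

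**Truncated instances.** Put

$$J=\frac{\log N}{16\Delta^2}\ge1,\qquad n_0=\Big\lfloor\frac{AJ}{100\beta}\Big\rfloor.$$

Suppose that $T\le Rn_0/100$. This threshold has the order claimed in the theorem, so it suffices to show that the success probability is below $1/2$.

Fix $r$, and treat the other stages as part of the learner. Draw the stage-$r$ vector $\omega_t$ in every episode $t$, whether or not it is seen. Let $\xi_{tk}=\omega_{tk}-\beta$, and let $I_{tc}$ indicate an exit from stage $r$ through arm $c$.

For $\theta=(c,k)$, let $G_t^\theta$ indicate that both of the following hold:

- $\sum_{\tau<t}I_{\tau c}\xi_{\tau k}^2<J$;
- stage $r$ has had fewer than $n_0$ exits before episode $t$.

Under $\mathbb P_\theta$, the bias at stage $r$ is present only when $G_t^\theta=1$. Under $\mathbb P_0$ it is never present. With $y_t=\pm1$ denoting a win or a loss, the likelihood ratio is

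$$\Lambda_t^\theta=\prod_{\tau\le t}\big(1+2\Delta\,y_\tau G_\tau^\theta I_{\tau c}\,\xi_{\tau k}\big).$$

Dividing $(\Lambda_t^\theta)^2$ by $\prod_{\tau\le t}(1+4\Delta^2G_\tau^\theta I_{\tau c}\xi_{\tau k}^2)$ gives a $\mathbb P_0$-martingale. Therefore

$$\mathbb E_0(\Lambda_t^\theta)^2\le e^{4\Delta^2(J+1)}\le\sqrt N.\tag{12}$$

For large $C$, Cauchy–Schwarz now gives

$$
\frac1{AN}\sum_\theta\mathbb P_\theta(\theta\in\mathcal L_r)\le\Big(\sqrt N\cdot\frac{128RN^{1/4}}{AN}\Big)^{1/2}\le0.01.\tag{13}
$$

**The threshold $J$ is rarely reached.** Define

$$\bar\Lambda_t^c=\frac1N\sum_k\Lambda_t^{c,k},\qquad Y_{tc}=\frac1N\sum_k\Lambda_{t-1}^{c,k}\,\xi_{tk}^2,\qquad\sigma^2=\beta(1-\beta).$$

The increments of the martingale $\bar\Lambda^c$ are at most $2\Delta\,|N^{-1}\sum_k\Lambda_{t-1}^{c,k}G_t^{c,k}\xi_{tk}|$ in absolute value. The $\xi_{tk}$ are centered, mutually independent, and independent of earlier episodes. So (12) gives

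$$\mathbb E_0(\bar\Lambda_t^c-1)^2\le\frac{4\Delta^2T}{\sqrt N},\qquad\mathbb E_0(Y_{tc}-\sigma^2\bar\Lambda^c_{t-1})^2\le\frac1{\sqrt N}.$$

It follows that $\mathbb E_0|Y_{tc}-\sigma^2|\le\zeta:=(1+2\Delta\sqrt T)N^{-1/4}$. Let $G'_t\ge G_t^\theta$ indicate the second condition in the definition of $G_t^\theta$. Changing measure,

$$
\frac1{AN}\sum_{\theta=(c,k)}\mathbb E_\theta\sum_tG_t^\theta I_{tc}\xi_{tk}^2
\le\frac1A\sum_{c,t}\mathbb E_0[G'_tI_{tc}Y_{tc}]
\le\frac{\beta n_0}A+T\zeta\le0.02\,J.
$$

The last step holds for large $C$, because $T/J\le R^2A$ and $\Delta^2T\le R^2A\log N$. By Markov's inequality, the sum $\sum_tG_t^\theta I_{tc}\xi_{tk}^2$ reaches $J$ with average probability at most $0.02$.

**Conclusion.** Couple the true and truncated instances until the first episode with $G_t^{\theta_r}=0$. The preceding bound and (13) give

$$\Pr(\theta_r\in\mathcal L_r)\le0.03+\Pr(\text{stage }r\text{ has at least }n_0\text{ exits}).$$

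Each episode has at most one exit, so at most $T/n_0\le R/100$ stages have that many exits. The expected number of stages with $\theta_r\in\mathcal L_r$ is therefore at most $0.04R$. By Markov's inequality, the success probability is at most $0.32$. ∎

## G Technical Lemmas

**Lemma G.1.** For probability measures $P,Q$ and $0\le u\le1$,

$$|\sqrt{P(u)}-\sqrt{Q(u)}|\le\sqrt2\,D(P,Q),\qquad P(u)\le2Q(u)+4D^2(P,Q).$$

Also $\mathrm{TV}(P,Q)\le\sqrt2\,D(P,Q)$ and $\mathrm{KL}(P\|Q)\ge2D^2(P,Q)$.

*Proof.* The first bound is the triangle inequality in $L^2$ for $\sqrt{u\,dP}$ and $\sqrt{u\,dQ}$. The second follows by squaring. The last two are standard consequences of the Cauchy–Schwarz and Jensen inequalities. ∎

The next lemma is a censored form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024). We include a direct proof.

**Lemma G.2.** Run one policy, possibly with auxiliary coins, under kernels $(P_h)$ and $(Q_h)$. Let $D_h^2=D^2(P_h(\cdot\mid x_h,a_h),Q_h(\cdot\mid x_h,a_h))$. Let $\chi_h\in\{0,1\}$ be determined before $x_{h+1}$ is drawn. Then

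$$D^2(\mathbb P,\mathbb Q)\le13\,\mathbb E_{\mathbb Q}\sum_h\chi_hD_h^2+2\,\mathbb Q(\exists h:\chi_h=0).$$

The same bound holds with $\mathbb P$ and $\mathbb Q$ exchanged.

*Proof.* All expectations are under $\mathbb Q$. Let $z_h$ be the square root of the ratio of the densities of $P_h$ and $Q_h$ at $x_{h+1}$. Then $1-D^2(\mathbb P,\mathbb Q)=\mathbb E\prod_hz_h$. Given the past, $z_h-1$ has mean $-D_h^2$ and second moment at most $2D_h^2$. Define

$$A=\sum_h\chi_hD_h^2,\qquad Y=\sum_h\chi_h(z_h-1+D_h^2),\qquad Z=\sum_h\chi_h(z_h-1)^2.$$

Then $\mathbb EY=0$ and $\mathbb EY^2\le\mathbb EZ\le2\,\mathbb EA$. We claim that, pointwise,

$$\prod_hz_h\ge1+Y-Y^2-A-5Z-2\cdot\mathbf 1\{\exists h:\chi_h=0\}.$$

Suppose first that all $\chi_h=1$ and all $z_h\ge\frac12$. Then $\log z_h\ge(z_h-1)-(z_h-1)^2$, so

$$\prod_hz_h\ge1+\sum_h\log z_h\ge1+Y-A-Z.$$

Otherwise, either the indicator equals one or $Z\ge\frac14$. Since $1+Y-Y^2\le\frac54$, the right side of the claim is then nonpositive. Taking expectations finishes the proof. ∎
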